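# Critical Cooling for Distributed Channel Assignment in D2D Networks Using the Depth of Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Binary Log-linear Learning Algorithm (BLLA) maximizes the sum data rate of a Device-to-Device (D2D) network when its temperature is $c/\log(1+t)$ and $c$ is large enough. With the optimal sum rate normalized to one, Ali, Coucheney and Coupechoux treat $c=1$ in their analysis and use $c=0.1$ in their simulations. We ask which constant is safe for every network, and what a smaller constant guarantees. For $K\ge3$ identical channels, we determine the worst-case depth of an equilibrium of any given sum rate, to within $2/K^2$. The critical cooling constant is therefore $1/4+1/K+O(K^{-2})$, whatever the number of users. Below it, the guaranteed fraction of the optimum tends to $(1+c+\sqrt{c^2+2c})/2$ as $K$ grows. With many channels, every fixed $c>0$ thus secures more than half of the optimum, although the price of anarchy is infinite. These guarantees hold under bounded estimation noise. We extend the depth bound to unequal channels and passive cellular users. We also show that the critical constant vanishes with $K$ in a bounded cell without shadowing.

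## I. Introduction

In a D2D network, several User Equipments (UEs) share each radio channel, and the sum data rate depends on how they are grouped. Ali, Coucheney and Coupechoux [1] cast this Channel Assignment Problem (CAP) as a noisy potential game and solve it with BLLA. The algorithm moves one UE at a time. It sometimes accepts a loss, which lets it leave inefficient equilibria.

The temperature required depends on the *depth* of these equilibria, which is the loss that must be accepted before anything better can be reached [2]. The base station does not know the depths. The analysis in [1] uses the trivial bound, namely the whole optimal sum rate, and a footnote adopts 10% of it as a working value. The difference matters because the time to leave a trap is exponential in its depth divided by the temperature. We ask how deep an equilibrium of this game can really be.

### A. Contributions

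- *Depth versus efficiency:* We give upper and lower bounds on the worst-case depth of an assignment that achieves a fraction $\rho$ of the optimum. They differ by $2\rho/K^2$. As $K$ grows, they tend to zero for $\rho\le1/2$ and to $(2\rho-1)^2/(4\rho)$ otherwise. Very inefficient equilibria exist, but they are shallow.

- *Cooling guarantee:* We locate the critical cooling constant to within $2/K^2$. For every $c>0$, we determine the sum rate guaranteed by noisy BLLA to within a factor $1+2/(2K-1)$.

- *Effect of the network model:* The same limiting curve holds with unequal channels and passive cellular UEs, up to three times the largest sum rate of one channel. With only path-loss and Rayleigh fading in a bounded cell, the depths are $O(K^{-1/5})$.

### B. Related literature survey and comparison

Hajek [2] identified the critical constant of simulated annealing with the largest depth of a non-optimal state. Perturbed transition probabilities and noisy evaluations are studied in [3], [5], [6]. These works take the depths as given. The finite-time bounds for log-linear learning in [7] use the full range of the potential. Our Proposition 4 adapts Hajek's criterion to noisy BLLA through the path method of Holley and Stroock [4]. Our main contribution is the evaluation of the depths.

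In wireless networks, Zocca [8] relates the starvation and mixing times of multi-channel random access to the barriers of a given conflict graph. Bistritz and Leshem [9] exhibit poor equilibria when each user maximizes its own rate. We know of no earlier nontrivial bound on the normalized depth of the sum rate that holds for all gains and all numbers of UEs.

The closest results concern reconfiguration. Ohsaka and Matsuoka [10] connect two sets by exchanges while keeping half of the smaller value of a monotone submodular function. They also give an example where paths within the union of the two sets keep at most $3/4$. As a by-product, we raise their $1/2$ to $3/4-1/k^2$, where $k$ is the number of elements to be replaced (Appendix A). The row and column graph in our lower bound is used by Hirahara and Ohsaka [11] for recoloring. Their objective counts edges, and it loses only a fraction $O(1/K)$.

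Several ingredients are classical. The quadratic behind our bounds is the estimate for a random mixture of two solutions given by the sampling lemmas of [12]. What we need in addition is a path that stays above it at every step. The threshold $1/2$ is that of local search by exchange of whole elements or bundles [13], [14]. Appendix C uses greedy peeling [15], and Appendix D uses an argument of Shapley–Folkman type [16].

Section II gives the model. Section III states the depth bounds and Section IV applies them to BLLA. Numerical values and conclusions follow in Sections V and VI. All proofs are in the Appendix.

## II. D2D Cellular Network Model

There is a finite set $\mathcal D$ of UEs and a set $\mathcal F$ of $K\ge3$ orthogonal channels. An assignment $a$ gives each UE $i$ one channel $a_i$. An *active* UE may use any channel. A *passive* UE, such as a cellular UE, keeps a fixed one. At least one UE is active.

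### A. Channel Model

As in [1], the expected data rate of UE $i$ is

$$
\nu_i(a)=W_{a_i}\,\mathbb E\log_2\Big(1+\frac{P_ig_i}{P_0+\sum_{j\ne i:\,a_j=a_i}P_jg_{j,i}}\Big).
$$

Here $W_f$ is the bandwidth of channel $f$, $P_i$ is a transmit power and $P_0$ is the noise power. The direct gains $g_i$ and cross gains $g_{j,i}$ may be random.

The upper bounds in Theorems 1 and 2 use only the following property, so they allow any fading law and any clipping of the SINR.

> **(P)** The expected rate of a UE is nonnegative, depends only on its channel and on the set of UEs using it, and does not decrease when another UE leaves that channel.

A network is *homogeneous* if all UEs are active and any set of UEs obtains the same expected rates on every channel.

### B. Problem Formulation

The objective is $\phi(a)=\sum_i\nu_i(a)$. We normalize the rates so that $\max_a\phi(a)=1$, and we call $\phi(a)$ the *efficiency* of $a$. Let $M$ be the largest sum rate carried by a single channel in any assignment. We seek the efficiency that BLLA reaches in every network under a given cooling constant.

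## III. Depth of Equilibria in the CAP Game

In the CAP game of [1], the expected utility of an active UE is its marginal contribution to $\phi$. Hence $\phi$ is an exact potential, and the pure Nash equilibria are its local maxima. A *path* is a sequence of assignments in which each step moves one active UE.

**Definition 1 (Depth).** The depth $d(a)$ of a non-optimal assignment $a$ is the least $h\ge0$ such that some path from $a$ to a strictly better assignment satisfies $\phi\ge\phi(a)-h$ throughout. Optimal assignments have infinite depth.

An assignment of positive depth is a Nash equilibrium. For $\rho\in[0,1]$, let

$$
D_K(\rho)=\max_{1\le k\le K-1}\Big[\rho\Big(1-\frac{k^2}{K^2}\Big)-\frac{K-1-k}{K}\Big], \tag{1}
$$

where $k$ is an integer.

**Theorem 1.** *For homogeneous networks with $K$ channels, the following hold.*

1. *Every non-optimal assignment $a$ of efficiency $\rho$ satisfies $d(a)\le D_K(\rho)+2\rho/K^2$.*
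2. *For all $\rho\in(0,1)$ and $\epsilon>0$, some network has a non-optimal assignment $a$ with $|\phi(a)-\rho|<\epsilon$ and $d(a)>D_K(\rho)-\epsilon$.*

*Proof:* See Appendices A and B. ∎

Taking $\rho$ small in part 2 shows that the price of anarchy is infinite for every $K\ge3$. The function $D_K$ is increasing, and its largest value is

$$
c_K:=D_K(1)=\frac{\lfloor K^2/4\rfloor+K}{K^2}.
$$

As $K\to\infty$, $D_K(\rho)$ tends to

$$
\psi(\rho):=\rho-\min_{0\le y\le1}(1-y+\rho y^2)=
\begin{cases}0,&\rho\le1/2,\\[2pt] \dfrac{(2\rho-1)^2}{4\rho},&\rho>1/2.\end{cases}
$$

The same curve governs networks that are not homogeneous.

**Theorem 2.** *In any network satisfying (P), with possibly unequal channels and passive UEs, every non-optimal assignment satisfies $d(a)\le\psi(\phi(a))+3M$. In particular, $d(a)\le1/4+3M$.*

*Proof:* See Appendix C. ∎

The networks of Appendix B have $M$ arbitrarily close to $1/K$. Therefore $\psi$ cannot be lowered, and a term of order $M$ is necessary. Those networks have irregular cross gains. The next result shows that regular geometry removes deep equilibria.

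**Theorem 3.** *Consider a homogeneous network with common transmit power $P$, whose transmitters and receivers lie in a disc of radius $R$. Suppose that the gain over a distance $r$ is $L(r)$ times a unit-mean exponential variable, independently for each transmitter and receiver pair. Suppose also that $\log L$ is Lipschitz on $[0,2R]$. Then every non-optimal assignment has depth at most $CK^{-1/5}$, where $C$ depends only on $R$, $L$ and $P/P_0$.*

*Proof:* See Appendix D. ∎

This covers the usual bounded path-loss $L(r)=\min\{1,\kappa r^{-\eta}\}$, for any number and placement of UEs.

## IV. Learning Under Fast Cooling

Algorithm 1 is BLLA with cooling constant $c>0$. We assume that the samples of a utility difference are unbiased and lie in an interval of length $\ell$. Given the two assignments being compared, they are i.i.d. and independent of the past, with a law that depends only on those assignments. We use the smallest sample size allowed by the bounded-noise condition of [1], for a fixed $\xi\in(0,1)$.

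**Algorithm 1: BLLA, slot $t\ge1$**

1. Set $\tau=\tau(t)=c/\log(1+t)$ and $N=\big\lceil\big(\log\frac4\xi+\frac2\tau\big)\frac{\ell^2}{2(1-\xi)^2\tau^2}\big\rceil$.
2. Draw an active UE and a trial channel uniformly. Let $a'$ be the trial assignment.
3. Average $N$ samples to obtain an estimate $\hat\Delta$ of $\phi(a(t-1))-\phi(a')$.
4. Set $a(t)=a'$ with probability $(1+e^{\hat\Delta/\tau})^{-1}$. Otherwise set $a(t)=a(t-1)$.

### A. Convergence of BLLA

Convergence is meant in probability. For a given network, let

$$
\rho_c=\min\{\phi(a):d(a)\ge c\}.
$$

**Proposition 4.** *From any initial assignment, $\Pr(\phi(a(t))\ge\rho_c)\to1$. If a non-optimal assignment of efficiency $\rho_c$ has depth greater than $c$, then with positive probability $\phi(a(t))\le\rho_c$ for all large $t$.*

*Proof:* See Appendix E. ∎

**Definition 2 (Guaranteed efficiency).** $E_K(c)$ is the supremum of the $\rho$ such that $\Pr(\phi(a(t))\ge\rho)\to1$ for every homogeneous network with $K$ channels, every noise as above and every initial assignment.

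For $s\in\{0,2\}$, let

$$
R_K(c,s)=\min\Big\{1,\ \min_{1\le k\le K-1}\frac{K(cK+K-1-k)}{K^2-k^2+s}\Big\}.
$$

**Theorem 5.** *For all $K\ge3$ and $c>0$,*

$$
R_K(c,2)\le E_K(c)\le R_K(c,0).
$$

*Moreover, the following hold.*

1. *If $c\ge c_K+2/K^2$, BLLA converges to the set of optimal assignments in every homogeneous network. If $c<c_K$, it fails to do so in some homogeneous network.*
2. *As $K\to\infty$, $E_K(c)$ tends to*
$$
E(c):=\min\Big\{1,\ \frac{1+c+\sqrt{c^2+2c}}{2}\Big\}.
$$
3. *In any network satisfying (P), if $c>3M$ then $\Pr\big(\phi(a(t))\ge E(c-3M)\big)\to1$.*

*Proof:* See Appendix F. ∎

## V. Numerical Values

Table I evaluates Theorem 5, with intervals rounded outwards.

**Table I. Worst-case values for homogeneous networks.**

| Channels $K$ | Critical cooling constant | Guaranteed efficiency for $c=0.1$ |
|---|---|---|
| 5 | 0.440 to 0.520 | 0.227 to 0.278 |
| 10 | 0.350 to 0.370 | 0.476 to 0.527 |
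| 25 | 0.289 to 0.293 | 0.701 to 0.706 |
| 100 | 0.260 to 0.261 | 0.761 to 0.762 |
| $\infty$ | 1/4 | 0.779… |

The constant $c=1$ is larger than necessary by a factor of about two to four. The constant $c=0.1$ is not safe for any $K\ge3$, although it guarantees about 78% of the optimum when channels are numerous. These are worst cases over all gains, so they do not contradict the simulations in [1]. In the setting of Theorem 3, $c=0.1$ does give the optimum once $K$ is large enough.

## VI. Conclusions

An equilibrium of the CAP game with many channels can be deep only if it is already fairly efficient. This trade-off fixes the critical cooling constant at $1/4+1/K+O(K^{-2})$ and gives the cost of any faster logarithmic cooling. The guarantees are asymptotic in time, and we make no claim of polynomial running time. The gap of $2/K^2$ in Theorem 1 and the best exponent in Theorem 3 remain open.

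## Appendix

For a vector $x$ and an index set $J$, we write $x(J)=\sum_{v\in J}x_v$.

### A. Proof of the Upper Bound in Theorem 1

We begin with a rounding lemma.

**Lemma 1.** *Let $x,y\in\mathbb R^K$ have sums $X,Y$ and satisfy $x\le y$ coordinatewise. For $0\le j<K$, there are index sets $J\subset J'$ of sizes $j$ and $j+1$ such that*

$$
x(J)\ge\frac{jX}{K},\qquad y(J')\ge\frac{jY+X}{K}.
$$

*Proof:* The claim is unchanged if we subtract $X/K$ from every entry of both vectors. So assume $X=0$, which gives $Y\ge0$.

Let $z^\lambda=(1-\lambda)x+\lambda y$ for $\lambda\in[0,1]$. Call a $j$-set *$\lambda$-best* if it maximizes $z^\lambda(J)$ among $j$-sets. If some $1$-best set $J$ has $x(J)\ge0$, add to it the remaining index with the largest $y_v$. Then $y(J')\ge(j+1)Y/K$, and we are done.

Otherwise, consider the set of $\lambda$ for which some $\lambda$-best set has $x(J)\ge0$, and the set of $\lambda$ for which some $\lambda$-best set has $x(J)<0$. Both are closed and together they cover $[0,1]$. The first contains $0$, and the second contains $1$ but not $0$. Hence they share some $\lambda>0$.

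The $\lambda$-best sets are connected by exchanges of tied indices. So there are $\lambda$-best sets $\tilde J$ and $J=\tilde J\setminus\{v\}\cup\{u\}$ with $x(J)\ge0>x(\tilde J)$. We have

$$
\lambda\,y(\tilde J)\ge z^\lambda(\tilde J)\ge\lambda jY/K.
$$

Since $X=0$, some $w\notin\tilde J$ has $x_w>0$. Therefore

$$
y_u\ge z^\lambda_u=z^\lambda_v\ge z^\lambda_w\ge x_w>0.
$$

The sets $J$ and $J'=\tilde J\cup\{u\}$ satisfy the claim. ∎

Let $\phi(a)=\rho$ and let $b$ be optimal. Put $\alpha_i=\nu_i(a)$ and $\beta_i=\nu_i(b)$. We call the co-channel sets $A_1,\dots,A_K$ of $a$ *rows*, and the co-channel sets $B_1,\dots,B_K$ of $b$ *columns*. Order the rows so that $\alpha(A_1)\ge\dots\ge\alpha(A_K)$, and reserve the channel of $A_K$.

A *family* $(U,J)$ consists of a set $U$ of rows and a set $J$ of columns, with size $|U|+|J|\le K-1$. To *realize* it, give each member its own unreserved channel and place the UEs as follows:

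- A UE belonging to exactly one member uses that member's channel.
- A UE belonging to two members uses its row's channel if $\alpha_i>\beta_i$, and its column's channel otherwise.
- Every other UE uses the reserved channel.

By (P) and homogeneity, a realization has sum rate at least

$$
g(U,J)=\sum_i\max\big\{\alpha_i\mathbf 1[\text{row of }i\in U],\ \beta_i\mathbf 1[\text{column of }i\in J]\big\}.
$$

**Lemma 2.** *Suppose two families of size $K-2$ differ by the exchange of one member. Then any realization of the first is joined to a realization of the second by a path on which $\phi$ is at least the smaller of their two values of $g$.*

*Proof:* A realization of size $K-2$ leaves one unreserved channel unused. Give it to the incoming member, and move to it, one at a time, the UEs that the rule above places there. Each unreserved channel always carries a subset of its member. The rate $\alpha_i$, $\beta_i$ or $0$ guaranteed to a UE does not decrease when it moves. Hence $\phi$ stays at or above the value of $g$ for the first family. Removing the outgoing member is the reverse of the same operation for the second family. ∎

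*Proof of Theorem 1, part 1:* Put

$$
H_k=\frac{K-1-k}{K}+\rho\,\frac{k^2-2}{K^2},\qquad H=\min_{1\le k\le K-1}H_k.
$$

Since $\rho-H=D_K(\rho)+2\rho/K^2$, it suffices to reach an optimum while keeping $\phi\ge H$.

Let $U_k$ consist of the first $k$ rows, let $S_k$ be their union, and let $w_k=\alpha(S_k)$. Fix $1\le k\le K-2$ and put $j=K-2-k$. The ordering of the rows gives $w_k\ge k\rho/K$ and $w_{k-1}\ge(k-1)w_k/k$. So there is $\theta\in[0,1]$ with

$$
\theta w_k=k\rho/K,\qquad\theta w_{k-1}\ge(k-1)\rho/K.
$$

Define

$$
x_v=\beta(B_v)-\theta\alpha(B_v\cap S_k),\qquad y_v=\beta(B_v)-\theta\alpha(B_v\cap S_{k-1}).
$$

Then $x\le y$, $X=1-\theta w_k$ and $Y=1-\theta w_{k-1}$. For every $J$,

$$
g(U_k,J)\ge\theta w_k+x(J),\qquad g(U_{k-1},J)\ge\theta w_{k-1}+y(J).
$$

Lemma 1 now gives sets $J_k\subset J_k'$ of sizes $j$ and $j+1$ with

$$
g(U_k,J_k)\ge\frac jK+\frac{k+2}{K}\,\theta w_k=\frac jK+\rho\,\frac{k(k+2)}{K^2}\ge H_{k+1},
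$$

$$
g(U_{k-1},J_k')\ge\frac{j+1}{K}+\frac{(k+2)\theta w_{k-1}-\theta w_k}{K}\ge H_k.
$$

These two families have size $K-2$ and differ by one exchange.

For $k\ge2$, we next connect $(U_{k-1},J_k')$ to $(U_{k-1},J_{k-1})$. The columns are disjoint, so $g(U_{k-1},\cdot)$ is a constant plus an additive function. Pair the outgoing columns with the incoming ones, and perform the profitable exchanges first. Then $g$ rises and afterwards falls, so it stays at or above $H$.

Taking $k=K-2,\dots,1$ in turn, we obtain a sequence of exchanges from $(U_{K-2},\emptyset)$ to $(\emptyset,J_1')$ with $g\ge H$. Lemma 2 turns it into a path with $\phi\ge H$.

It remains to attach the two ends. The assignment $a$ realizes $(U_{K-1},\emptyset)$, so the path begins by removing one row. It ends by adding one column to $(\emptyset,J_1')$. Both operations keep $\phi\ge H$, as in the proof of Lemma 2. At the end, the reserved channel carries exactly the last column. The final assignment is thus $b$ up to a relabeling of the channels, and it is optimal. ∎

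**Remark.** Let $F\ge0$ be monotone and submodular, and let $A,B$ be sets of equal size with $k=|A\setminus B|\ge2$. The same argument connects them by exchanges along which

$$
F\ge(3/4-k^{-2})\min\{F(A),F(B)\}.
$$

Indeed, by passing to marginal values over $A\cap B$, we may assume that $A,B$ are disjoint and $F(\emptyset)=0$. Let $U_r$ be the first $r$ elements of $A$ in greedy order, so that $w_r=F(U_r)$ is concave in $r$. Order $B$ arbitrarily. Let $x^r_v$ be the marginal value of its $v$th element given $U_r$ and the earlier elements of $B$.

Then $x^r\le x^{r-1}$, $x^r(B)\ge F(B)-w_r$ and $F(U_r\cup J)\ge w_r+x^r(J)$ for $J\subseteq B$. For $r\ge2$, apply Lemma 1 with $j=k-r$ and use $rw_{r-1}-w_r\ge r(r-2)F(A)/k$. This gives an exchange that replaces $U_r$ by $U_{r-1}$. The additive lower bounds before and after it are at least $(1-s)F(B)+(s^2-k^{-2})F(A)$, with $s=r/k$ and $s=(r-1)/k$ respectively. Between these exchanges, order the others as above using the additive lower bound. From $r=1$, one exchange reaches $B$.

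### B. Proof of the Lower Bound in Theorem 1

*The network.* Since $D_K$ is continuous, we may take $\rho$ rational. Write $\rho=mK/(mK+m')$ with positive integers $m,m'$, where $m\ge2$ is as large as we wish.

Place $m$ *grid UEs* in each cell of a $K\times K$ array. Attach $m'$ *extra UEs* to each column. Among the $n=K(mK+m')$ UEs, a column holds a fraction $1/K$ and a cell holds a fraction $\rho/K^2$. The interference is as follows:

- A grid UE is jammed by the grid UEs that share neither its row nor its column.
- An extra UE is jammed by all UEs outside its column.

All powers and mean direct gains are equal. The mean cross gain is $G$ from a UE to each UE that it jams, and zero otherwise. The gains may be deterministic or Rayleigh faded.

Call a UE *served* if no UE on its channel jams it, and let $\phi_0$ be the fraction of served UEs. Giving each column its own channel serves everyone, so $\phi\to\phi_0$ on every assignment as $G\to\infty$. Giving each row its own channel yields $\phi_0=\rho$, wherever the extra UEs are placed.

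*Three kinds of channel.* A channel is *vertical* if its grid UEs lie in one column, including when it has none. Its served UEs then lie in one column. A channel that is not vertical serves no extra UE. We call it *horizontal* if its grid UEs lie in one row, and *mixed* otherwise.

The served UEs of a mixed channel lie in one cell. Indeed, two served UEs in different cells share a row or a column, and they force every grid UE of the channel into that line.

*The trap.* Let $k$ attain the maximum in (1), and put $j=K-1-k$. The expression in (1) is a concave quadratic in $k$ with peak at $K/(2\rho)>3/2$. Hence $k\ge2$, and either $j=0$ or $j/K\le1-1/(2\rho)$.

Let $\mathcal V$ be the set of assignments with at most $j$ vertical channels. With $j'$ vertical channels, the served UEs lie in $j'$ columns and $K-j'$ rows. Thus

$$
\phi_0\le q(j'/K),\qquad\text{where } q(s)=s+\rho(1-s)^2.
$$

We have $q(0)=\rho$, and $q$ is decreasing for $s\le1-1/(2\rho)$. The row assignment belongs to $\mathcal V$. Therefore $\max_{\mathcal V}\phi_0=\rho$.

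*Leaving the trap.* A channel can become vertical only by losing a UE. Consider an assignment $x\in\mathcal V$ from which moving a UE $z$ leaves $\mathcal V$. It has exactly $j$ vertical channels. The channel of $z$ is not vertical, and its grid UEs other than $z$ lie in one column. That channel therefore serves at most $z$ and one cell.

Suppose that $p$ of the other $k$ channels are mixed, so that $k-p$ are horizontal. The channels other than these $p$ carry, apart from $z$, grid UEs from at most $j+1$ columns and $k-p$ rows. This leaves a subarray with at least $k\ge2$ columns and $K-k+p\ge1+p$ rows. All its UEs except possibly $z$ are on the $p$ mixed channels. Since $m\ge2$, it follows that $p\ge1$.

Choose $j$ columns containing the UEs served on the vertical channels. Each row has $k+1$ cells outside these columns. Apart from $z$, we count the cells outside them that contain served UEs.

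- If $p=1$, the mixed channel meets all four cells of a $2\times2$ subarray, so it serves nobody. The count is at most $(k-1)(k+1)+1=k^2$.
- If $p\ge2$, the count is at most $(k-p)(k+1)+p+1\le k^2$.

In both cases,

$$
\phi_0(x)\le\frac jK+\rho\,\frac{k^2}{K^2}+\frac1n=\rho-D_K(\rho)+\frac1n.
$$

Let $a$ maximize $\phi$ over $\mathcal V$. Every path from $a$ to a better assignment leaves $\mathcal V$, so it visits such an $x$. Taking first $m$ and then $G$ large proves part 2. ∎

### C. Proof of Theorem 2

Let $\phi(a)=\rho$ and let $b$ be optimal. Let $\beta_f\le M$ be the sum rate of channel $f$ under $b$. For $S\subseteq\mathcal F$, define

$$
e(S)=\sum_{i:\ a_i\in S,\ b_i\in S}\nu_i(a).
$$

**Lemma 3.** *The channels can be ordered $f_1,\dots,f_K$ so that each set $S_k=\{f_{k+1},\dots,f_K\}$ satisfies*

$$
e(S_k)\ge\rho\,\beta(S_k)\,\big(\beta(S_k)-M\big).
$$

*Proof:* The inequality holds for $S_0=\mathcal F$. Suppose it holds for a nonempty $S$, and put $y=\beta(S)$. If $y=0$, remove any channel.

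Otherwise, note that each UE involves at most two channels, so $\sum_{f\in S}[e(S)-e(S\setminus f)]\le2e(S)$. Hence some $f\in S$ satisfies

$$
e(S\setminus f)\ge e(S)\,(1-2\beta_f/y).
$$

Remove it and put $y'=y-\beta_f$. If $y'\le M$, the required inequality is trivial. If $y'>M$, then $y>2\beta_f$ and

$$
e(S\setminus f)\ge\rho(y-M)(y-2\beta_f)=\rho\big[y'(y'-M)+\beta_f(M-\beta_f)\big]\ge\rho\,y'(y'-M).\qquad∎
$$

*Proof of Theorem 2:* We build a path in stages $k=2,\dots,K$. In stage $k$, first move to $f_1$ the UEs on $f_k$ that have $b_i\ne f_k$. Then move to $f_k$ all UEs that have $b_i=f_k$. Passive UEs never move, and the path ends at $b$.

Throughout stage $k$, the channels $f_2,\dots,f_{k-1}$ carry the same UEs as under $b$. The channels in $S_k$ carry subsets of their UEs under $a$, and the UEs counted in $e(S_k)$ have not moved. With $y=\beta(S_k)\in[0,1]$, property (P) and Lemma 3 give

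$$
\phi\ge(1-y-\beta_{f_1}-\beta_{f_k})+\rho y(y-M)\ge1-y+\rho y^2-3M\ge\rho-\psi(\rho)-3M.\qquad∎
$$

### D. Proof of Theorem 3

**Lemma 4.** *Suppose that all UEs are active and fall into $T$ types. Suppose that the sum rate of each channel lies in $[0,M]$ and depends only on how many UEs of each type it carries. Then any two assignments $a,b$ are joined by a path on which*

$$
\phi\ge\min\{\phi(a),\phi(b)\}-(T+3)M.
$$

*Proof:* Let $p_f,q_f\in\mathbb Z^T$ be the type counts of channel $f$ under $a$ and $b$. Let $\alpha_f,\beta_f$ be the corresponding sum rates. Define

$$
\mathcal P=\Big\{x\in[0,1]^K:\sum_fx_f(q_f-p_f)=0\Big\},\qquad\Lambda(x)=\sum_f\big[(1-x_f)\alpha_f+x_f\beta_f\big].
$$

The points $\mathbf 0$ and $\mathbf 1$ are vertices of $\mathcal P$. Any vertex of a polytope is joined to the face maximizing a linear function by an edge path on which that function does not decrease. The graph of that face is connected. Hence $\mathbf 0$ and $\mathbf 1$ are joined by an edge path on which $\Lambda\ge\min\{\phi(a),\phi(b)\}$.

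Say that an assignment *fits* $x\in\mathcal P$ if channel $f$ has counts $p_f$ whenever $x_f=0$, and counts $q_f$ whenever $x_f=1$. Such an assignment exists. Indeed, after these channels are filled, the remaining counts equal the sum of $(1-x_f)p_f+x_fq_f\ge0$ over the fractional coordinates. The remaining UEs, if any, can be put on a channel with a fractional coordinate.

Choose a fitting assignment for each vertex of the edge path, starting with $a$ and ending with $b$. Two consecutive choices both fit the midpoint $x$ of their edge. This midpoint has at most $T+1$ fractional coordinates, because there are $T$ equations and the edge has dimension one. Every assignment fitting $x$ therefore has $\phi\ge\Lambda(x)-(T+1)M$.

To connect two assignments fitting $x$, first match their counts by moves among the channels with fractional coordinates. Then match the identities of the UEs by swapping UEs of equal type. Each swap takes two moves, and its intermediate assignment differs on two channels from one that fits $x$. This costs at most $2M$ more. ∎

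*Proof of Theorem 3:* Suppose first that $|\mathcal D|\le K$. Moving UEs from shared channels to empty ones never lowers $\phi$ and leads to an optimum. So all non-optimal assignments have depth zero.

Now let $|\mathcal D|>K$, and use unnormalized rates with unit bandwidth. Let $L_{\min}>0$ and $L_{\max}$ be the extreme values of $L$ on $[0,2R]$. A UE alone on a channel has rate at least a constant $r_0>0$, so $\max\phi\ge(K-1)r_0$.

The reciprocal of a sum of $s-1$ independent unit exponentials has mean $1/(s-2)$. On a channel with $s\ge3$ UEs, each mean SINR is therefore at most $L_{\max}/(L_{\min}(s-2))$. For $s\le2$, it is at most $PL_{\max}/P_0$. Since $\log(1+\gamma)\le\gamma$, the sum rate of any channel is at most a constant $M_0$.

Round all transmitter and receiver positions to an $\epsilon$-net of the disc. The rounded network has $T=O(\epsilon^{-4})$ types and obeys the same bound $M_0$. Each gain changes by a factor $e^{O(\epsilon)}$. So does each rate, because $\log(1+\lambda\gamma)\le\lambda\log(1+\gamma)$ for $\lambda\ge1$.

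Apply Lemma 4 in the rounded network to $a$ and an optimum $b$ of the original network. Along the resulting path, the original sum rate is at least $e^{-O(\epsilon)}\phi(a)-(T+3)M_0$. After normalization,

$$
d(a)=O(\epsilon+\epsilon^{-4}/K).
$$

Taking $\epsilon=K^{-1/5}$ completes the proof. ∎

### E. Proof of Proposition 4

In this proof, constants $C$ may depend on the network, the noise and the parameters of BLLA, but not on time. The symbol $\asymp$ means equality up to such constants, and $t$ is large. Let $Q_t$ be the transition matrix of slot $t$ and $\pi_t$ its stationary law. Put $\varepsilon_t=e^{-1/\tau(t)}=(1+t)^{-1/c}$.

*Step 1: stationary laws.* Let $Z$ be the error in $\hat\Delta$. Since $N\ge\ell^2/\tau^3$, Hoeffding's lemma gives $\mathbb Ee^{|Z|/\tau}\le2e^{\tau/8}\le3$. By Jensen's inequality, $\mathbb Ee^{-|Z|/\tau}\ge1/3$. The function $u\mapsto\log(1+e^u)$ is 1-Lipschitz. Hence each off-diagonal entry of $Q_t$ is within a factor $3$ of its noiseless value. The noiseless chain is reversible, with stationary law proportional to $e^{\phi/\tau}$.

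By the Markov chain tree theorem [17], the stationary probability of $x$ is proportional to the sum, over spanning trees directed towards $x$, of the product of their transition probabilities. So if the off-diagonal entries of two irreducible chains on $n_0$ states agree within a factor $r$, their stationary laws agree within a factor $r^{2n_0}$. For neighboring assignments $x,y$, we obtain

$$
\pi_t(x)\asymp\varepsilon_t^{1-\phi(x)},\qquad\pi_t(x)Q_t(x,y)\asymp\varepsilon_t^{1-\min\{\phi(x),\phi(y)\}}. \tag{2}
$$

*Step 2: slow variation.* Let $\mathcal G=\{\phi\ge\rho_c\}$. Let $d<c$ be the largest depth outside $\mathcal G$, with $d=0$ if $\mathcal G$ contains every assignment. Fix $\theta\in(d/c,1)$ and consider the window $I=[t-\lceil t^\theta\rceil,\,t]$.

The expression rounded up to give $N$ increases by $o(1)$ over $I$, so $N$ changes at most once there. Let $\kappa_s\ge1$ be the largest factor by which $\pi_s$ and $\pi_{s+1}$ differ. If $N$ does not change between these slots, then $\hat\Delta$ has the same bounded law in both. The Lipschitz bound and the tree theorem then give $\kappa_s=e^{O(1/s)}$. If $N$ changes, (2) gives $\kappa_s\le C$. Hence $\prod_{s\in I}\kappa_s\le C$.

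If a measure satisfies $\mu\le A\pi_s$, then $\mu Q_{s+1}\le A\kappa_s\pi_{s+1}$. Iterating from a point mass gives, for $s\in I$ and all $x,y$,

$$
\Pr\big(a(t)=x\mid a(s)=y\big)\le C\,\frac{\pi_t(x)}{\pi_s(y)}\le C\varepsilon_t^{\phi(y)-\phi(x)}. \tag{3}
$$

*Step 3: reaching $\mathcal G$.* Let $u$ vanish on $\mathcal G$, and let $\|\cdot\|_s$ be the norm of $L^2(\pi_s)$. The trial channel is the current one with probability $1/K$, so $Q_s(x,x)\ge1/K$. By stationarity,

$$
\|u\|_s^2-\|Q_su\|_s^2=\sum_x\pi_s(x)\operatorname{Var}_{Q_s(x,\cdot)}(u)\ge\frac1K\sum_{x,y}\pi_s(x)Q_s(x,y)\big(u(x)-u(y)\big)^2.
$$

By concatenating the paths of Definition 1 and erasing loops, each $x\notin\mathcal G$ is joined to $\mathcal G$ by a simple path with $\phi\ge\phi(x)-d$. The Cauchy–Schwarz inequality along this path, together with (2), bounds $\pi_s(x)u(x)^2$ by $C\varepsilon_s^{-d}$ times the last sum. Summing over $x$ gives

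$$
\|Q_su\|_s^2\le(1-\varepsilon_t^d/C)\,\|u\|_s^2\qquad(s\in I).
$$

Apply this backwards to $u_t=\mathbf 1_{\mathcal G^c}$ and $u_{s-1}=\mathbf 1_{\mathcal G^c}Q_su_s$. The changes of norm cost at most $\prod\kappa_s\le C$, and $\min_x\pi_s(x)\ge\varepsilon_t/C$. So, from any assignment at the start of $I$, the probability of avoiding $\mathcal G$ throughout $I$ is at most

$$
C\varepsilon_t^{-1/2}\exp\big(-t^{\theta-d/c}/C\big).
$$

This decays faster than any power of $t$. Applying (3) at the first visit to $\mathcal G$ in $I$, we get

$$
\Pr(a(t)=x)\le C\varepsilon_t^{\rho_c-\phi(x)}\qquad(x\notin\mathcal G). \tag{4}
$$

This proves the first claim.

*Step 4: trapping.* Let $a^*$ have efficiency $\rho_c$ and finite depth $d^*>c$. For large $t_0$, the event $a(t_0)=a^*$ has positive probability. Conditionally on it, (4) holds for all $t\ge t_0$, with $C$ independent of $t_0$. This follows from (3) when $t_0\in I$, and from Step 3 otherwise.

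To exceed $\rho_c$, the chain must first visit an assignment with $\phi\le\rho_c-d^*$. By (4), this has conditional probability at most $C\sum_{t\ge t_0}t^{-d^*/c}$, which is less than one for large $t_0$. ∎

### F. Proof of Theorem 5

By (1), every $\rho<R_K(c,2)$ satisfies $D_K(\rho)+2\rho/K^2<c$. Theorem 1 then gives $\rho_c\ge R_K(c,2)$ in every homogeneous network. Proposition 4 yields the lower bound on $E_K(c)$.

The upper bound is trivial if $R_K(c,0)=1$. Otherwise take $R_K(c,0)<\rho<\rho'<1$, so that $D_K(\rho)>c$. Theorem 1 provides a network and an assignment $a$ with $\phi(a)<\rho'$ and $d(a)>c$.

Add one UE that neither causes nor receives interference. This changes the normalization but not the unnormalized differences of $\phi$. Choose its rate small enough to preserve both inequalities, and such that no difference of two normalized values of $\phi$ equals $c$. Then no depth equals $c$, and $\rho_c<\rho'$. By the second claim of Proposition 4, $\Pr(\phi(a(t))\ge\rho')$ does not tend to one. Letting $\rho'$ decrease to $R_K(c,0)$ gives the upper bound.

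For part 1, note that $R_K(c,s)=1$ exactly when $cK^2\ge K+k(K-k)+s$ for all $k$. This is the condition $c\ge c_K+s/K^2$. The two arguments above then give convergence and failure, respectively.

For part 2, both inner minima in the definition of $R_K$ converge to

$$
\min_{0\le y<1}\frac{1+c-y}{1-y^2}=\frac{1+c+\sqrt{c^2+2c}}{2}.
$$

For part 3, observe that $\psi(\rho)<c-3M$ whenever $\rho<E(c-3M)$. Theorem 2 gives $\rho_c\ge E(c-3M)$, and Proposition 4 completes the proof. ∎
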